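# Progressive Sampling of Frequent Itemsets without Rademacher Averages

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof of the theorem of Riondato and Upfal (KDD'15) that their progressive sampling algorithm returns an $(\varepsilon,\delta)$-approximation of the Frequent Itemsets (FIs) of a dataset. The stopping condition, its constants, and the range of the parameters are unchanged. The proof counts the itemsets that occur often in the sample and then applies union bounds. It uses no Rademacher averages, symmetrization, bounded differences inequality, Massart's lemma, or Closed Itemsets. The only result it imports is Markov's inequality, in its ordinary and martingale forms. The guarantee holds at all sample sizes simultaneously, so the proof also accounts for the random stopping time, which the original argument does not.

### Categories and Subject Descriptors

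H.2.8 [**Database Management**]: Database Applications—*Data mining*

### Keywords

Frequent Itemsets; Progressive Sampling; Stopping Rules; Union Bound

## 1. INTRODUCTION

A progressive sampling algorithm for FIs mining keeps drawing transactions until the sample itself shows that it is large enough. Riondato and Upfal [11] designed a test for this purpose that takes one scan of the sample. Their main theorem [11, Thm. 4] says that mining the first sample that passes the test gives an $(\varepsilon,\delta)$-approximation of the FIs.

Their proof has four stages.

1. A theorem of learning theory [1, Thm. 3.2], which rests on symmetrization and the bounded differences inequality, bounds the frequency errors by a Rademacher average.
2. A refinement of Massart's lemma bounds that average by a sum over incidence vectors.
3. These vectors are matched with the Closed Itemsets of the sample.
4. The Closed Itemsets are partitioned by item and by transaction, and each part is counted in two ways.

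**Contributions.** We prove the theorem directly. In a sample that passes the test, few itemsets occur often. We use this fact in two ways.

- An itemset with frequency above $\varepsilon/2$ in the dataset is likely to occur often in the sample. So the test is unlikely to be passed before a plain union bound over these itemsets succeeds.
- Any other itemset can only fail by being overestimated. If it is, it still occurs often after half of its occurrences are deleted. This reduces the union bound to a short list of itemsets.

The argument treats all sample sizes together. The proof in [11] instead applies a bound for a fixed sample size at a size chosen from the data. We show that this step is not valid for Rademacher averages in general, although the theorem is true as stated.

**Outline.** Sect. 2 covers earlier work and Sect. 3 defines the stopping condition. The proof occupies Sects. 4.1–4.4, and Sects. 4.5 and 4.6 contain a corollary and a comparison with the original. Sect. 5 concludes.

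## 2. RELATED WORK

Toivonen [13] analyzed samples of fixed size with Chernoff and union bounds. Ji and Wan [6] returned to this method to avoid Rademacher averages. Their sample size grows with the total number of items, and their result does not justify the stopping condition of [11]. Pellegrina et al. [9] obtain sharper bounds than [11] by estimating the Rademacher average with Monte-Carlo trials. Manole and Ramdas [8] give Rademacher bounds that hold at stopping times, with a different confidence term. We know of no proof of [11, Thm. 4] other than the original one.

Several of our ingredients have precedents. Grouping itemsets by their least frequent item comes from [11], and our *level* of a sample is a relative of the d-index of [10]. Using the observed frequencies to control a union bound over the true ones, as in Sect. 4.2, is the idea of the shell bounds of Langford and McAllester [7]. Cohen and Kontorovich [2, Thm. 5] prove a related empirical bound for a fixed sample size, by symmetrization.

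Sect. 4.3 uses a likelihood ratio at a stopping time, as in Wald [15]. It was suggested by proofs of tail bounds that delete or subsample successes [4, 5]. Summing over the values of an observed complexity is standard in data-dependent learning bounds [12].

## 3. DEFINITIONS AND PRELIMINARIES

A dataset $\mathcal D$ is a finite collection of *transactions*, which are subsets of a finite set $\mathcal I$ of items. Repeated transactions count as distinct members of $\mathcal D$. For $A\subseteq\mathcal I$, let $p_A=f_{\mathcal D}(A)$ be the fraction of transactions containing $A$, and let
$$\mathsf{FI}(\mathcal D,\mathcal I,\theta)=\{(A,f_{\mathcal D}(A)) : f_{\mathcal D}(A)\ge\theta\}.$$
An *itemset* is a non-empty $A$ with $p_A>0$. Every sample gives the exact frequency of all other sets, so we can ignore them.

**Definition 1** ([11]). For $\varepsilon,\delta\in(0,1)$, a random collection of pairs $(A,f_A)$ is an *$(\varepsilon,\delta)$-approximation* of $\mathsf{FI}(\mathcal D,\mathcal I,\theta)$ if the following holds with probability at least $1-\delta$: every $A$ with $p_A\ge\theta$ is listed, and every listed pair has $p_A\ge\theta-\varepsilon$ and $|f_A-p_A|\le\varepsilon/2$.

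Let $\tau_1,\tau_2,\dots$ be independent uniform draws from $\mathcal D$, and let $\mathcal S_n=(\tau_1,\dots,\tau_n)$. Let $K_n(A)=nf_{\mathcal S_n}(A)$ be the number of occurrences of $A$ in $\mathcal S_n$. We drop the subscript when the sample is fixed, and write $K(a)$ for $K(\{a\})$.

**The stopping condition.** Order the items occurring in $\mathcal S_n$ by increasing sample frequency, with a fixed rule for ties. For such an item $a$, list the sampled transactions that contain $a$ and at least one later item. Let the $j$-th of them contain $r_j$ later items, where $r_1\ge r_2\ge\dots\ge r_h$. Define
$$N_a=1+\sum_{j=1}^{h}2^{\min\{r_j,\,j-1\}},\qquad \tilde w(s)=\frac1s\ln\sum_a N_a\,e^{s^2f_{\mathcal S_n}(a)/(2n)} .$$
This is the function of [11, Lemma 5]. There the terms of $N_a$ are grouped by the value $r$ of $r_j$, and the numbers $j-1$ within a group are written $h_{a,r}-1,\dots,h_{a,r}-g_{a,r}$.

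Let $\tilde w^*=\min_{s>0}\tilde w(s)$. The minimum exists if at least two items occur in the sample. Otherwise we set $\tilde w^*=0$, which is the infimum when one item occurs. The sample *passes* if
$$2\tilde w^*+\sqrt{\frac{2\ln(2/\delta)}{n}}\le\frac\varepsilon2 . \tag{1}$$
Algorithm 1 of [11] examines $\mathcal S_n$ along a schedule of sizes $n$. At the first sample that passes, it returns $\mathsf{FI}(\mathcal S_n,\mathcal I,\theta-\varepsilon/2)$.

**Chernoff's bound.** We need one classical tail bound (cf. [3]). We derive it from Ville's form of Markov's inequality [14]: a non-negative martingale that starts at $1$ ever reaches $c$ with probability at most $1/c$.

**Lemma 1.** *Let $X_n$ count the successes among the first $n$ of a sequence of independent trials with success probability $p$. Let $t,b>0$ and $v\ge\min\{p+t,1/4\}$. For either sign,*
$$\Pr\big(\exists n:\ \pm(X_n-np)\ge nt/2+b\big)\le e^{-tb/v}.$$

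*Proof.* Let $\psi(\mu)=\ln(1-p+pe^\mu)$. Then $\psi'$ is non-decreasing and $\psi'(0)=p$. Also $\psi''=\psi'(1-\psi')\le v$ as long as $\psi'\le p+t$, hence for all $\mu\le t/v$. So $\psi(\mu)\le\mu p+|\mu|t/2$ at $\mu=\pm t/v$. On the stated event, the martingale $e^{\mu X_n-n\psi(\mu)}$ therefore reaches $e^{tb/v}$. □

## 4. A DIRECT PROOF OF THE GUARANTEES

Throughout, let
$$t=\varepsilon/2<1/2,\qquad L=\ln(2/\delta),\qquad x=nt-\sqrt{2Ln}.$$
Condition (1) then reads $2n\tilde w^*\le x$. An itemset $A$ *fails* if $|K_n(A)-np_A|>nt$ for some $n$ at which $\mathcal S_n$ passes. We call $A$ *common* if $p_A>t$ and *rare* otherwise. Our goal is to show that, with probability at least $1-\delta$, no itemset fails.

### 4.1 Counting the itemsets that occur often

Fix a sample. The *first item* of an itemset is its earliest item in the order of Sect. 3.

**Lemma 2.** *At most $N_a$ itemsets with first item $a$ occur more than $\log_2N_a$ times.*

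*Proof.* Let $k$ be the least integer with $2^k>N_a$. If $r_k$ exists then $r_k<k$, since otherwise $N_a\ge1+\sum_{j\le k}2^{j-1}=2^k$. So for every $j\ge k$, the $j$-th term of the sum defining $N_a$ is $2^{r_j}$. This bounds the number of itemsets with first item $a$ in the $j$-th listed transaction. Apart from $\{a\}$, every itemset to be counted lies in at least $k$ listed transactions, hence in one with $j\ge k$. □

**Lemma 3.** *If the sample passes, then:*

*(a) $\displaystyle\sum_{A:\,K(A)>x/2}e^{-x^2/(8K(A))}\le1$;*

*(b) there is an integer $d$ with $0\le d\le x/2$ such that fewer than $2^{d+1}$ itemsets occur more than $d$ times, and $2dK(A)\ln2\le x^2$ for every itemset $A$.*

*Proof.* If at most one item occurs, both claims are trivial, with $d=0$. Otherwise let $s=n\lambda$ minimize $\tilde w$. Passing means that
$$\sum_aN_a\,e^{\lambda^2K(a)/2-\lambda x/2}\le1. \tag{2}$$

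(a) Minimizing each exponent over $\lambda$ gives $\sum_aN_ae^{-x^2/(8K(a))}\le1$. Suppose that $K(A)>x/2$ and that $A$ has first item $a$. Since $K(a)\ge K(A)$, we have $\ln N_a\le x^2/(8K(A))<K(A)/2$, so $K(A)>\log_2N_a$. By Lemma 2, each $a$ accounts for at most $N_a$ terms of the sum in (a). Each of these is at most $e^{-x^2/(8K(a))}$, which proves (a).

(b) Let $N=\sum_aN_a$ and $d=\lfloor\min\{x/2,\log_2N\}\rfloor$. From (2) we get $2\ln N\le\lambda x$ and $\lambda K(A)\le x$, and so $2dK(A)\ln 2\le x^2$.

If $d+1>\log_2N$, Lemma 2 shows that at most $N<2^{d+1}$ itemsets occur more than $d$ times. Otherwise $d+1>x/2$. Each such itemset then contributes more than $e^{-(d+1)/2}>2^{-(d+1)}$ to the sum in (a), so again there are fewer than $2^{d+1}$. □

We call the least such $d$ the *level* of the passing sample.

### 4.2 Common itemsets

**Lemma 4.** *The probability that some common itemset fails is at most $3\delta^4/8$.*

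*Proof.* We may assume that common itemsets exist. Let $\eta=e^{-4L}=\delta^4/16$ and $v_A=\min\{2p_A,1/4\}$. Choose $b>0$ so that the *weights* $e^{-tb/v_A}$ of the common itemsets sum to $2\eta$. By Lemma 1 and a union bound, except with probability at most $4\eta$,
$$|K_n(A)-np_A|<nt/2+b\quad\text{for all $n$ and all common $A$.} \tag{3}$$

Call a common itemset *steady* if $K_n(A)>np_A-nt/2-L/t$ for all $n$. By Lemma 1, each one is unsteady with probability at most $e^{-L/v_A}\le\eta$. The unsteady itemsets thus have expected total weight at most $2\eta^2$. By Markov's inequality, except with probability at most $2\eta$,
$$\sum_{A\text{ steady}}e^{-tb/v_A}>\eta. \tag{4}$$

Assume (3) and (4), and suppose that $\mathcal S_n$ passes. Put $y=nt-2L/t$. From $x\ge0$ we get $\sqrt{2Ln}\ge2L/t$, so $0\le x\le y\le nt$. Every steady $A$ satisfies
$$K_n(A)>n(p_A-t)+\frac y2\ge\frac{yp_A}{2t}\ge\frac x2,$$
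and therefore
$$\frac{x^2}{8K_n(A)}\le\frac{yt}{4p_A}\le\frac{yt}{2v_A}\le\frac{nt^2}{2v_A}-4L .$$
Lemma 3(a) now gives $\sum_{A\text{ steady}}e^{-nt^2/(2v_A)}\le\eta$. Comparison with (4) shows that $b<nt/2$, so all the deviations in (3) are below $nt$. The excluded events have total probability at most $6\eta=3\delta^4/8$. □

### 4.3 Rare itemsets

**Lemma 5.** *The probability that some rare itemset fails is at most $5\delta/8$.*

*Proof.* Fix an integer $d\ge0$. Along an infinite sequence of transactions, the family of itemsets seen more than $d$ times starts empty and only grows. Let $\mathcal L_d$ be the largest of these families with fewer than $2^{d+1}$ members. For the sequence $\tau_1,\tau_2,\dots$ we have
$$\sum_A\Pr(A\in\mathcal L_d)\le2^{d+1}-1. \tag{5}$$

Fix a rare $A$ and write $p=p_A$. Call a sequence of $n$ transactions *bad* if it passes, has level $d$, and contains $K>n(p+t)$ occurrences of $A$. Let $B_{A,d}$ be the event that some $\mathcal S_n$ is bad. As $p\le t$, the itemset $A$ can fail only if $B_{A,d}$ occurs for some $d$.

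*An estimate for bad sequences.* We claim that every bad sequence satisfies
$$\frac{2^K}{(1+p)^n}\ge2^{E_d},\qquad\text{where } E_d=\big(\sqrt{2d\ln2}+\sqrt{3L}\big)^2. \tag{6}$$
On $[0,1/2]$ we have $\log_2(1+p)\le p+p(1-p)/2$, by comparing derivatives. So the left side of (6) is at least $2^{nz}$, where $z=t-p(1-p)/2$. Since $p\le t\le1/2$,
$$z\ge t-\frac p2\ge\frac{t^2}{p+t}\qquad\text{and}\qquad z\ge\frac{t(1+t)}2\ge\frac{3t^2}2 .$$
By Lemma 3(b),
$$t\sqrt n=\frac{x}{\sqrt n}+\sqrt{2L}\ge\sqrt{2d(p+t)\ln2}+\sqrt{2L}.$$
Multiplying by $\sqrt z/t$ gives $\sqrt{nz}\ge\sqrt{E_d}$, which proves (6).

*Duplicating the transactions that contain $A$.* Add to $\mathcal D$ a marked copy of each transaction containing $A$. Draw an infinite sequence uniformly and independently from these $(1+p)|\mathcal D|$ transactions. Its unmarked terms form a sequence $\tau'$ with the same distribution as $\tau_1,\tau_2,\dots$.

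A bad sequence $\omega$ of length $n$ can be marked in $2^K$ ways. At least half of these leave at least $K/2$ occurrences of $A$ unmarked. Suppose that our draws begin with one of those markings of $\omega$. Deleting the marked terms leaves a prefix of $\tau'$ in which $A$ occurs at least $K/2>x/2\ge d$ times. This prefix is a subsequence of $\omega$, so fewer than $2^{d+1}$ itemsets occur in it more than $d$ times. Hence $A$ belongs to the family $\mathcal L_d$ of $\tau'$.

Now sum over the bad sequences $\omega$ that have no shorter bad prefix. These give disjoint events, so by (6)
$$\Pr(A\in\mathcal L_d)\ge\sum_\omega\frac{2^{K-1}}{(1+p)^n|\mathcal D|^n}\ge2^{E_d-1}\sum_\omega\frac1{|\mathcal D|^{n}}=2^{E_d-1}\Pr(B_{A,d}),$$
where $n$ and $K$ depend on $\omega$.

*The union bound.* By (5), some rare itemset fails with probability at most $\sum_{d\ge0}(2^{d+2}-2)2^{-E_d}$. Since $L=\ln 2+\ln(1/\delta)$, we have $E_d\ge c_d+3\ln(1/\delta)$, where $c_d=(\sqrt{2d}+\sqrt3)^2\ln2$. Thus $2^{-E_d}\le\delta\,2^{-c_d}$. Finally $c_0>2.07$, $c_1>6.86$, $c_2>9.65$, and $c_{d+1}-c_d>1.38$, so
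$$\sum_{d\ge0}(2^{d+2}-2)2^{-c_d}<2\cdot2^{-2.07}+6\cdot2^{-6.86}+\frac{16\cdot2^{-9.65}}{1-2^{-0.38}}<0.48+0.055+0.09=\frac58 .\qquad\square$$

### 4.4 The stopping condition

**Theorem 1 (Stopping condition).** *Let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, every $\mathcal S_n$ that satisfies (1) also satisfies*
$$|f_{\mathcal S_n}(A)-f_{\mathcal D}(A)|\le\varepsilon/2\quad\text{for all }A\subseteq\mathcal I. \tag{7}$$
*In particular [11, Thm. 4], for any $\theta$ and any schedule, if $\mathcal S$ is the first scheduled sample satisfying (1), then $\mathsf{FI}(\mathcal S,\mathcal I,\theta-\varepsilon/2)$ is an $(\varepsilon,\delta)$-approximation of $\mathsf{FI}(\mathcal D,\mathcal I,\theta)$.*

*Proof.* By Lemmas 4 and 5, some itemset fails with probability at most $3\delta^4/8+5\delta/8\le\delta$. Under (7), $p_A\ge\theta$ implies $f_{\mathcal S}(A)\ge\theta-\varepsilon/2$, which in turn implies $p_A\ge\theta-\varepsilon$. Together with (7), these are the requirements of Def. 1. □

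The schedule may depend on the data, as the one in [11, Sect. 4.6] does. Every unbounded schedule stops, because $N_a\le1+n2^{|\mathcal I|}$ and the choice $s=\sqrt n$ gives $\tilde w^*\to0$.

### 4.5 Top-$k$ Frequent Itemsets

The top-$k$ guarantee [11, Thm. 5] follows as well. Let $f^{(k)}$ denote the $k$-th largest itemset frequency.

**Corollary 1.** *Let $\mathcal S$ be the first scheduled sample that satisfies (1) with $\varepsilon/4$ on the right. Then $\mathsf{FI}(\mathcal S,\mathcal I,f^{(k)}_{\mathcal S}-\varepsilon/2)$ is an $(\varepsilon,\delta)$-approximation of $\mathsf{FI}(\mathcal D,\mathcal I,f^{(k)}_{\mathcal D})$.*

*Proof.* By Thm. 1, with probability at least $1-\delta$ all frequencies are estimated within $\varepsilon/4$, and then so is the $k$-th largest. In that case $p_A\ge f^{(k)}_{\mathcal D}$ implies $f_{\mathcal S}(A)\ge f^{(k)}_{\mathcal S}-\varepsilon/2$, which implies $p_A\ge f^{(k)}_{\mathcal D}-\varepsilon$. □

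### 4.6 Discussion

The proof in [11] uses $\tilde w^*$ only as an upper bound on the Rademacher average
$$\mathcal R_{\mathcal S_n}=\mathbb E_\sigma\Big[\max_{A\subseteq\mathcal I}\frac1n\sum_{j\le n:\,A\subseteq\tau_j}\sigma_j\Big],$$
where the $\sigma_j$ are independent uniform signs. If that reasoning covered a random stopping time, it would also justify the rule with $\mathcal R_{\mathcal S_n}$ in place of $\tilde w^*$. That rule is incorrect, as the following example shows. The example plays no part in the proof of Thm. 1.

**Proposition 1.** *Replace $\tilde w^*$ by $\mathcal R_{\mathcal S_n}$ in (1), and use the schedule $1,2,3,\dots$. For all $\varepsilon,\delta,\gamma\in(0,1)$ there are $\mathcal D$ and $\theta$ for which the algorithm omits a frequent itemset with probability greater than $\gamma$.*

*Proof.* Let $X_n$ count successes in independent trials with success probability $p$. If $p=t$, the law of the iterated logarithm shows that almost surely $X_n\le nt-(1+\sqrt{2L})\sqrt n$ for some $n$. Choose $H$ so that this happens for some $n\le H$ with probability greater than $\gamma$. By continuity, the same holds for some rational $p>t$.

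Take $M$ transactions, of which $pM$ are *special*. For each set of special transactions, create an item that occurs in exactly those transactions. If $X_n$ counts the special draws, then $2\mathcal R_{\mathcal S_n}\le X_n/n+1/\sqrt n$, where the last term accounts for $A=\emptyset$. So the algorithm stops by time $H$ with probability greater than $\gamma$.

Choose $\theta\in(t,p)$, and take $M$ large enough that $p-H/M\ge\theta$. When the algorithm stops by time $H$, the item for the set of unsampled special transactions is frequent in $\mathcal D$. Its sample frequency is $0<\theta-t$, so it is omitted. □

Our counting step is shorter than the original because it concerns only itemsets that occur often, and these can be counted without identifying itemsets of equal support. We neither use nor reprove the bounds of [11] on $\mathcal R_{\mathcal S}$ and on the number of Closed Itemsets.

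## 5. CONCLUSIONS

The stopping condition of Riondato and Upfal is correct with its original constants, for all $\varepsilon,\delta\in(0,1)$, and it may be tested after every draw without dividing $\delta$ among the tests. The proof needs one counting lemma, Chernoff's bound, and a duplication of transactions. It never uses how the items are ordered, so any order computed from the sample may be used to make $\tilde w^*$ smaller.

## 6. REFERENCES

[1] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[2] D. Cohen and A. Kontorovich. Local Glivenko-Cantelli. COLT'23. arXiv:2209.04054.

[3] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58(301):13–30, 1963.

[4] R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. RANDOM'10.

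[5] S. Janson and A. Ruciński. The deletion method for upper tail estimates. *Combinatorica*, 24(4), 2004.

[6] S. Ji and K. Wan. An asymptotically tighter bound on sampling for frequent itemsets mining. arXiv:1703.08273, 2017.

[7] J. Langford and D. McAllester. Computable shell decomposition bounds. *J. Mach. Learn. Res.*, 5:529–547, 2004.

[8] T. Manole and A. Ramdas. Martingale methods for sequential estimation of convex functionals and divergences. arXiv:2103.09267, 2021.

[9] L. Pellegrina, C. Cousins, F. Vandin, and M. Riondato. MCRapper: Monte-Carlo Rademacher averages for poset families and approximate pattern mining. KDD'20.

[10] M. Riondato and E. Upfal. Efficient discovery of association rules and frequent itemsets through sampling with tight performance guarantees. *ACM Trans. Knowl. Disc. from Data*, 8, 2014.

[11] M. Riondato and E. Upfal. Mining frequent itemsets through progressive sampling with Rademacher averages. KDD'15, pages 1005–1014.

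[12] J. Shawe-Taylor, P. L. Bartlett, R. C. Williamson, and M. Anthony. Structural risk minimization over data-dependent hierarchies. *IEEE Trans. Inf. Theory*, 44(5), 1998.

[13] H. Toivonen. Sampling large databases for association rules. VLDB'96.

[14] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[15] A. Wald. *Sequential Analysis*. Wiley, 1947.
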